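# A Short Proof of Ye's Path-Following Theorem for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye's interior algorithm for convex quadratic programming starts from an interior feasible primal-dual pair close to the central path. His main theorem says that one step preserves interior feasibility and closeness to the path, and multiplies the duality gap by at most $1-\frac{1}{4\sqrt n}$, where $n$ is the number of variables. This paper gives a short proof for the same step and the same constants. After one substitution, each new complementarity product is a difference of two squares, and all the conclusions follow from a bound on a single vector. From the same starting conditions, the substitution also shows that Ye's safeguard line search admits a step with ratio at most $(1-\frac{1}{4\sqrt n})^2$.

**Key words:** Convex Quadratic Programming, Central Path, Primal Scaling, Duality Gap.

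**Abbreviated title:** A Short Proof of Ye's Theorem

After Karmarkar's algorithm [4] for linear programming (LP), Renegar [10] showed that following a path of centers gains a constant factor in accuracy every $O(\sqrt n)$ iterations. Kojima, Mizuno and Yoshise [5] and Monteiro and Adler [8] obtained this rate for monotone linear complementarity problems and convex quadratic programming (QP) with primal-dual scaling. Ye [12] and Goldfarb and Liu [3] obtained it for QP by scaling with the primal point alone.

Several short analyses of related methods are known. Roos and Vial [11] based their LP analysis on the fact that a primal Newton barrier step squares the centrality error, and Anstreicher, den Hertog, Roos and Terlaky [1] studied this step for QP. Darvay [2] found a primal-dual direction whose new complementarity products are differences of squares. Permenter [9, Lemma 3.3] wrote a QP pair in a symmetric form that makes the gap a difference of squares. Mehlhorn and Saxena [7] gave an elementary account of the primal-dual LP method with ratio $1-\frac{1}{8\sqrt n}$. Recently, Ma, Végh and Vladu [6, Section 3.1] used the error-squaring identity for a primal-scaled centering step in linear complementarity problems.

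These analyses concern other algorithms. In Ye's step, the weight in the matrix differs from the target on the right-hand side, and both proximity and progress are measured by the actual gap rather than by a free barrier parameter. The only proof of his theorem that I know is the original one. Its three lemmas contain six estimates: for the primal step, the dual step, their product, the new gap from above and from below, and the new deviation from the path.

In this paper, I derive the theorem from one estimate. The difference-of-squares device belongs to the works above, and the closest to my use of it are [9] and [6]. My contribution is to apply it to Ye's step, centered halfway between the weight and the target. In that variable, convexity gives a single quadratic inequality which controls feasibility, proximity and the gap together. The proof needs no separate estimates for centering and for lowering the parameter as in [11], no comparison with exact centers as in [9], and no square-root scaling or bound on the product of the two steps as in [7]. It uses no result from the references.

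## 1. Convex Quadratic Programming

Let $Q\in R^{n\times n}$ be symmetric and positive semi-definite, and let $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$. The problem is

$$\text{QP}\qquad \text{minimize}\quad f(x)=\tfrac12x^TQx+c^Tx\qquad\text{subject to}\quad Ax=b,\ x\ge0 .$$

Throughout, $e$ is the vector of ones, $X=\operatorname{diag}(x)$, and $\|\cdot\|$ is the Euclidean norm. A pair $(x,y)$ is *interior feasible* if

$$Ax=b,\qquad x>0,\qquad s=Qx+c-A^Ty>0. \tag{1}$$

Its dual objective value is $b^Ty-\frac12x^TQx=f(x)-x^Ts$, so its duality gap is $x^Ts$. The gap bounds the error in the objective, because every feasible $x'$ satisfies

$$f(x')\ge f(x)+(Qx+c)^T(x'-x)=f(x)+s^T(x'-x)\ge f(x)-x^Ts .$$

The pair is *close to the central path* if

$$\|Xs-ze\|\le\alpha z,\qquad\text{where}\quad z=\frac{x^Ts}{n}\quad\text{and}\quad\alpha=1-\frac{\sqrt2}{2}. \tag{2}$$

Note that $0.29<\alpha<0.3$.

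## 2. The Primal-Scaled Step

From a pair satisfying (1) and (2), Ye's algorithm solves

$$\begin{pmatrix}Q+zX^{-2}&-A^T\\A&0\end{pmatrix}\begin{pmatrix}\triangle x\\ \triangle y\end{pmatrix}=\begin{pmatrix}\lambda X^{-1}e-s\\0\end{pmatrix} \tag{3}$$

with the target

$$\lambda=\Big(1-\frac{\alpha}{\sqrt n}\Big)z. \tag{4}$$

These are equations (9) and (12) of [12]. System (3) always has a solution, since it is the optimality condition for minimizing a strictly convex quadratic function over the null space of $A$. The new quantities are

$$x^+=x+\triangle x,\qquad y^+=y+\triangle y,\qquad s^+=Qx^++c-A^Ty^+,\qquad z^+=\frac{(x^+)^Ts^+}{n}.$$

We also write $\triangle s=s^+-s=Q\triangle x-A^T\triangle y$.

## 3. The Path-Following Theorem

The first row of (3) says that $s^++zX^{-2}\triangle x=\lambda X^{-1}e$. Multiplying by $X/z$ and adding $e$ gives

$$X^{-1}x^++\frac{Xs^+}{z}=2te,\qquad\text{where}\quad t=\frac{z+\lambda}{2z}=1-\frac{\alpha}{2\sqrt n}.$$

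Hence there is a vector $w$ such that

$$X^{-1}x^+=te+w\qquad\text{and}\qquad\frac{Xs^+}{z}=te-w. \tag{5}$$

Multiplying componentwise, and then averaging, we get

$$x_i^+s_i^+=(t^2-w_i^2)\,z\qquad\text{and}\qquad z^+=\Big(t^2-\frac{\|w\|^2}{n}\Big)z. \tag{6}$$

It remains to see that $w$ is short.

**Lemma**

*Under (1)–(4), $\|w\|^2\le\frac18$.*

**Proof.** Let $p=Xs/z-e$. By (2), $e^Tp=0$ and $\|p\|\le\alpha$. Since $A\triangle x=0$, we have $\triangle x^T\triangle s=\triangle x^TQ\triangle x\ge0$. Thus, by (5),

$$\begin{aligned}
0\le(X^{-1}\triangle x)^T\,\frac{X\triangle s}{z}&=\big((t-1)e+w\big)^T\big((t-1)e-w-p\big)\\
&=n(1-t)^2-\|w\|^2-p^Tw\\
&\le n(1-t)^2-\|w\|^2+\alpha\|w\|.
\end{aligned} \tag{7}$$

As $n(1-t)^2=\alpha^2/4$, this reads $(\|w\|-\alpha/2)^2\le\alpha^2/2$. Therefore $\|w\|\le(1+\sqrt2)\alpha/2=\sqrt2/4$. Q.E.D.

Ye's theorem can now be read from (5) and (6).

**Theorem**

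*Let $n\ge1$, let $(x,y)$ satisfy (1) and (2), and take the step (3) with the target (4). Then*

$$Ax^+=b,\qquad x^+>0,\qquad s^+>0;$$

$$\|X^+s^+-z^+e\|\le\alpha z^+;$$

*and*

$$z^+\le\Big(1-\frac1{4\sqrt n}\Big)z.$$

**Proof.** The second row of (3) gives $Ax^+=b$. Since $t\ge1-\alpha/2>0.85$, the Lemma gives $|w_i|<t$ for each $i$. So $x^+>0$ and $s^+>0$ by (5).

By (6), $z^+\ge(t^2-\frac18)z>z/2$. The multiple of $e$ nearest to a vector is given by its mean, so

$$\|X^+s^+-z^+e\|\le\|X^+s^+-t^2ze\|=z\Big(\sum_iw_i^4\Big)^{1/2}\le z\|w\|^2\le\frac z8<\frac{z^+}{4}<\alpha z^+ .$$

Finally, (6) and $\alpha-\alpha^2/4>\frac14$ give

$$\frac{z^+}{z}\le t^2=1-\frac{\alpha}{\sqrt n}+\frac{\alpha^2}{4n}\le1-\frac{\alpha-\alpha^2/4}{\sqrt n}<1-\frac1{4\sqrt n}.\qquad\text{Q.E.D.}$$

The proof gives slightly more than the statement in [12]: the restriction $n\ge2$ is dropped, and the new pair satisfies (2) with $\frac14$ in place of $\alpha$.

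Three elementary ingredients are shared with Ye's proof: $\triangle x^T\triangle s\ge0$, $e^Tp=0$, and the minimizing property of the mean. His equation (19) is the first identity in (6) before the square is completed. The form (5) corresponds to Permenter's [9] with direction $-w/t$ and barrier parameter $t^2z$. For $\lambda=z$, that is $t=1$, (6) becomes the error-squaring identity of [11] and [6].

Repeating the step gives Ye's algorithm.

**Algorithm 1** (Ye [12]):

> Given $(x^0,y^0)$ satisfying (1) and (2), and $0<\epsilon<z^0$;
>
> set $(x,y)=(x^0,y^0)$;
>
> **while** $z\ge\epsilon$ **do** solve (3) with the target (4), and replace $(x,y)$ by $(x^+,y^+)$.

**Corollary**

*Algorithm 1 stops after at most $\lceil4\sqrt n\,\ln(z^0/\epsilon)\rceil$ iterations, at a feasible point whose objective value is within $n\epsilon$ of the optimum. If $m\le n$, each iteration takes $O(n^3)$ arithmetic operations.*

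**Proof.** By the Theorem and induction, every iterate satisfies (1) and (2), and $z<z^0\exp(-k/(4\sqrt n))$ after $k\ge1$ iterations. By Section 1, the error in the objective is at most $nz$. Each iteration solves one linear system of order $n+m$. Q.E.D.

## 4. Setting the Initial Pair

For completeness, I recall Ye's way of starting. It assumes that the analytic center of the feasible region is known, in the form of a feasible $x^0>0$ and a vector $\bar y$ with $X^0A^T\bar y=-e$.

Let $g=X^0(Qx^0+c)$, choose $\eta>5\|g\|$, and set $y^0=\eta\bar y$. Every component of $X^0s^0=g+\eta e$ exceeds $4\|g\|$. Hence $s^0>0$, and

$$\|X^0s^0-z^0e\|\le\|X^0s^0-\eta e\|=\|g\|<\frac{z^0}{4}.$$

Thus $(x^0,y^0)$ satisfies (1) and (2).

## 5. The Safeguard Line Search

Ye's second algorithm minimizes $z^+$ over those $\lambda\in[0,(1-\alpha/\sqrt n)z]$ for which the new pair satisfies (1) and (2). In [12] it is given the same worst-case bound as Algorithm 1. A better bound is a by-product of Section 3, because (5), (6) and (7) hold for every $\lambda$, with $t=(z+\lambda)/(2z)$.

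**Proposition**

*Let $(x,y)$ satisfy (1) and (2), and take the step (3) with $\lambda=(1-\frac1{2\sqrt n})z$. Then the new pair satisfies (1) and (2), and*

$$z^+\le\Big(1-\frac1{4\sqrt n}\Big)^2z.$$

**Proof.** Put $h=1/\sqrt n$, so that $t=1-h/4\ge\frac34$. The bound on $z^+$ follows from (6). Inequality (7) now reads $\|w\|^2\le\frac1{16}+\alpha\|w\|$, so

$$\|w\|\le\tfrac12\Big(\alpha+\sqrt{\alpha^2+\tfrac14}\Big)<0.445 .$$

Thus $\|w\|^2<\frac15<t^2$, and the new pair satisfies (1) by (3) and (5). Next, by (6),

$$\frac{z^+}{z}\ge\Big(1-\frac h4\Big)^2-\frac{h^2}{5}=\frac7{10}\Big(1-\frac{h^2}2\Big)+\frac{17h^2-40h+24}{80}>\frac7{10}\Big(1-\frac{h^2}2\Big),$$

since $17h^2-40h+24$ has negative discriminant. Using (6) once more,

$$\|X^+s^+-z^+e\|=z\Big(\sum_iw_i^4-\frac{\|w\|^4}{n}\Big)^{1/2}\le z\|w\|^2\sqrt{1-h^2}\le\frac z5\Big(1-\frac{h^2}2\Big)<\frac27z^+<\alpha z^+ .$$

Q.E.D.

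This $\lambda$ lies in the search interval. Hence any safeguarded search that does at least as well as this value stops within $\lceil2\sqrt n\,\ln(z^0/\epsilon)\rceil$ iterations from the same starting data.

## 6. Summary

In scaled coordinates, Ye's step places the new primal point at $te+w$ and the new slack at $te-w$. For an interior feasible pair close to the central path, convexity gives $\|w\|^2\le\frac18$. Interior feasibility, closeness to the path and the ratio $1-\frac1{4\sqrt n}$ then follow from this bound and the products $t^2-w_i^2$. The same formulas halve the iteration bound previously stated for the safeguard line search.
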